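\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\sV}{V^{\natural}}
\newcommand{\sM}{M^{\natural}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{Subsampling Strong Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A semidefinite program for graph partitioning can be made cheaper by solving it on a random induced subgraph. On a regular graph of density $1/D$, a sample of $\mathrm{poly}(1/\eps)D$ nodes is known to preserve the value of the basic Max-Cut program up to $\eps$ times the number of edges. Barak, Hardt, Holenstein and Steurer asked whether this remains true for stronger programs. We show that it fails for the triangle inequalities and for every sum-of-squares relaxation of degree at least four, and we find a bound that replaces it. On every graph of density at least $1/D$, with $D\ge2$, a sample of $D^{O(1/\eps^2)}$ nodes preserves the value of every convex strengthening that is closed under copying and deleting nodes. For the triangle inequalities this is optimal in the worst case, up to the constant in the exponent, for all $D>2$ and small $\eps$. If the sum-of-squares degree may be multiplied on the sample by a factor depending only on $\eps$, an iterated majority vote lowers the exponent to $O(1/\eps)$, and no exponent $o(\eps^{-2/3})$ works for all degrees.
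\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Splitting a network into two groups is a basic task in data analysis. Many formulations of it take the form
\begin{equation}\label{integer}
\begin{aligned}
\max_{x}\quad & x^{T}Mx\\
\textrm{s.t.}\quad & x\in\{\pm1\}^V.
\end{aligned}
\end{equation}
Here $V$ is a set of $n$ nodes and the \emph{instance} $M$ is a symmetric matrix with zero diagonal and entries in $[-1,1]$. Let $A$ be the adjacency matrix of a graph and $\mathbf J$ the all-ones matrix. The choice $M=-A$ is Max-Cut, and $M=A-\lambda(\mathbf J-I)$ with $0\le\lambda\le1$ is community detection with a penalty for imbalance. We write $\|M\|_1=\sum_{u,v}|M_{uv}|$ and call $\|M\|_1/n^2$ the \emph{density} of $M$.

As \eqref{integer} is NP-hard, it is usually replaced by a convex program
\begin{equation}\label{relax}
\begin{aligned}
\val_{\cR}(M):=\max_{X}\quad & \Tr(MX)\\
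\textrm{s.t.}\quad & X\in\cR(V).
\end{aligned}
\end{equation}
In the spirit of \cite{BHHS}, a \emph{relaxation} $\cR$ assigns to each finite set $V$ a nonempty compact convex set $\cR(V)$ of positive semidefinite matrices with unit diagonal. We require it to be closed under copying and deleting nodes: if $X\in\cR(V)$ and $\pi:U\to V$ is any map, then $(X_{\pi(u)\pi(v)})_{u,v\in U}\in\cR(U)$. There are three standard examples.
\begin{itemize}
\item The basic relaxation \cite{GW} has no further constraints.
\item The relaxation $\cL_k$ requires each principal submatrix of size at most $k$ to be a convex combination of matrices $xx^T$ with entries $\pm1$. Thus $\cL_3$ is the basic relaxation with the triangle inequalities.
\item The sum-of-squares (Lasserre) relaxation $\cS_k$, for even $k$, consists of the matrices $(\pE x_ux_v)$, where $\pE$ is a \emph{pseudo-expectation of degree $k$}. This is a linear functional on the functions of degree at most $k$ on $\{\pm1\}^V$, with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le k/2$. One has $\cS_4\subset\cL_3$ and $\cS_{2k}\subset\cL_k$.
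\end{itemize}

These programs are expensive, and the stronger ones especially so. The sketch-and-solve method of Mixon and Xie \cite{MX} reduces their size. For a parameter $0<\gamma\le1$, it takes the following form in our setting.
\begin{itemize}
\item (Step 1) Keep each node independently with probability $\gamma$. This gives a set $\sV$ of expected size $s:=\gamma n$.
\item (Step 2) Solve \eqref{relax} for $\sM:=\gamma^{-2}M|_{\sV\times\sV}$. The value is zero if $\sV$ is empty.
\item (Step 3) Turn the solution on $\sV$ into a solution on $V$.
\end{itemize}
Consider the basic relaxation and the balanced two-community stochastic block model with edge probabilities $\alpha\log n/n>\beta\log n/n$. Abdalla and Bandeira \cite{AB} proved that this method, with a majority vote in Step 3, recovers the communities with high probability when $\gamma>2/(\sqrt\alpha-\sqrt\beta)^2$. We ask how small the sample can be when both the graph and the relaxation are arbitrary, and the aim is to preserve the value of the program.

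For the integer program on dense graphs this question has a long history \cite{GGR,AFKK,RV}. It was recently shown that $O(\eps^{-2})$ nodes determine the maximum cut up to $\eps n^2$ \cite{BK,BW,He}. For relaxations, the closest work is by Barak, Hardt, Holenstein and Steurer.

\begin{theorem}[\cite{BHHS}]\label{known}
Consider Max-Cut on a regular graph of degree $n/D$, with values measured as fractions of the edges. A random induced subgraph on $\mathrm{poly}(1/\eps)D$ nodes has the following properties.
\begin{itemize}
\item (I) Its expected value for the basic relaxation is within $\eps$ of the value of the whole graph.
\item (II) If a level of the Lasserre hierarchy has value $1-\eta$ on the whole graph, its expected value on the subgraph lies between $1-\eta-\eps$ and $1-\eta/9+\eps$.
\end{itemize}
\end{theorem}

They also gave counterexamples for linear programming hierarchies and for constraint satisfaction problems other than unique games. As their most interesting open question, they asked whether strong semidefinite programs for problems such as Max-Cut are preserved with arbitrary accuracy, as in part (I). They suspected that the answer is no.

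We prove that the answer is no, and we give a positive result in its place. For every relaxation and every instance of density at least $1/D$, where $D\ge2$, the sketch has expected error at most $\eps\|M\|_1$ as long as
\begin{equation*}
\gamma n\ \ge\ D^{C/\eps^2}.
\end{equation*}
For the triangle inequalities this is sharp in the worst case, up to the value of $C$, for all $D>2$ and small $\eps$. At constant density the sketch of $\cL_3$ therefore needs $2^{\Theta(1/\eps^2)}$ nodes. Yet $\cL_3$ lies between the basic relaxation and the integer program, and both of these need only $\mathrm{poly}(1/\eps)$ nodes.

For sum-of-squares and large $D$, we construct nearly regular graphs on which the triangle inequalities beat, by a constant fraction of the edges, every fixed degree on a sample of $D^{2-\delta}$ nodes. We also show that $D^{C/\eps}$ nodes suffice to match degree $k$ on the whole graph, if the sketch is solved at degree $K(\eps)k$. An exponent of order at least $\eps^{-2/3}$ is necessary for this to hold for all $k$.

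The precise statement is Theorem \ref{main}. It concerns values, and we make no claim about the running time of Step 3. The lower bounds use graphs with $n$ large in terms of $D$ and $\eps$. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

\section{A Bound for Every Relaxation}\label{sec2}

The restriction of an optimal solution to $\sV$ is feasible, and $M$ has zero diagonal. Hence
\begin{equation}\label{easy}
\E\val_\cR(\sM)\ge\val_\cR(M).
\end{equation}
The same argument, applied to a subsample of $\sV$, shows that $\E\val_\cR(\sM)$ is nonincreasing in $\gamma$. The difficulty is thus to rule out solutions on the sample that are too good. In this section we do so with a Step 3 in which each node copies a similar sampled node.

\begin{proposition}\label{upper}
Let $0<\eps<1$ and $D\ge2$. Let $\cR$ be a relaxation and $M$ an instance of density at least $1/D$. If $s\ge D^{C/\eps^2}$, then
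\begin{equation*}
\E\,\bigl|\val_\cR(\sM)-\val_\cR(M)\bigr|\le\eps\|M\|_1 .
\end{equation*}
\end{proposition}

Let $\|R\|_\square=\max_{S,T\subset V}|\sum_{u\in S,v\in T}R_{uv}|$ be the cut norm. For a partition $\cP$ of $V$, let $M_\cP$ be obtained by averaging $M$ over each product of two classes. The next lemma is the weak regularity lemma of Frieze and Kannan \cite{FK}, proved with an entropy increment as in \cite{Tao}. We claim no novelty for it. Using entropy makes the number of classes polynomial in $D$.

\begin{lemma}\label{regularity}
For $M$, $D$ and $\eps$ as above, there is a partition $\cP$ with at most $D^{6/\eps^2}$ classes such that $\|M-M_\cP\|_\square\le\eps\|M\|_1$.
\end{lemma}

\begin{proof}
Define a probability measure on $V\times V\times\{\pm1\}$ by
\[
\mu(u,v,\sigma)=\max(\sigma M_{uv},0)/\|M\|_1 .
\]
Let $\mu_\cP$ be its average over products of classes, taken separately for each $\sigma$. Since $\mu\le D/n^2$, the trivial partition satisfies $\KL(\mu\|\mu_\cP)\le\log(2D)$.

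Suppose that $S,T$ witness $\|M-M_\cP\|_\square>\eps\|M\|_1$, and let $\cP'$ be the refinement of $\cP$ by $S$ and $T$. The matrices $M$ and $M_{\cP'}$ have the same sum on $S\times T$, so $\|\mu_{\cP'}-\mu_\cP\|_1>\eps$. For each $\sigma$, the ratio $\mu_{\cP'}/\mu_\cP$ is constant on products of classes of $\cP'$. With Pinsker's inequality, this gives
\[
\KL(\mu\|\mu_\cP)-\KL(\mu\|\mu_{\cP'})=\KL(\mu_{\cP'}\|\mu_\cP)>\eps^2/2 .
\]
The refinement therefore stops within $2\log(2D)/\eps^2$ steps. Each step multiplies the number of classes by at most four.
\end{proof}

We need two known inequalities for a symmetric $n\times n$ matrix $R$. By Grothendieck's inequality (see \cite{AN}), every positive semidefinite $X$ with unit diagonal satisfies
\begin{equation}\label{groth}
|\Tr(RX)|\le8\|R\|_\square .
\end{equation}
By a theorem of Rudelson and Vershynin \cite[Theorem 1.5]{RV}, the matrix $R^\natural=\gamma^{-2}R|_{\sV\times\sV}$ satisfies
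\begin{equation}\label{rv}
\E\|R^\natural\|_\square\le C\Bigl(\|R\|_\square+\gamma^{-1}\sum_v|R_{vv}|+\sqrt{n/\gamma}\,\|R\|_F\Bigr).
\end{equation}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $\cP$ be given by Lemma \ref{regularity}, and let $K$ be its number of classes. We may assume that $s\ge KD^2/\eps^2$. Put $B=M_\cP$ and $R=M-B$. The entries of $B$ lie in $[-1,1]$ and $\|R\|_F\le\|M\|_F\le n$, so \eqref{rv} gives
\[
\E\|R^\natural\|_\square\le C\bigl(\eps\|M\|_1+n^2/\sqrt s\bigr).
\]

Fix the sample and an optimal $X\in\cR(\sV)$. Independently for each $v\in V$, let $\pi(v)$ be a uniformly random sampled node in the class of $v$. If that class has no sampled node, let $\pi(v)$ be a fixed node of $\sV$. By convexity,
\[
Y:=\E_\pi\,(X_{\pi(u)\pi(v)})_{u,v\in V}\in\cR(V).
\]
If $\sV$ is empty we take $Y=\mathbf J$, which is always feasible.

For distinct $u,v$ in classes $a,b$ we have $Y_{uv}=\bar X_{ab}$, for some numbers $\bar X_{ab}\in[-1,1]$. When both classes meet the sample, $\bar X_{ab}$ is the average of $X$ over $(a\cap\sV)\times(b\cap\sV)$. Put $n_a=|a|$ and $\tilde n_a=|a\cap\sV|/\gamma$. Then
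\[
\Tr(B^\natural X)=\sum_{a,b}\tilde n_a\tilde n_bB_{ab}\bar X_{ab},
\qquad
\Bigl|\Tr(BY)-\sum_{a,b}n_an_bB_{ab}\bar X_{ab}\Bigr|\le2n .
\]
Let $\Delta=\sum_a|\tilde n_a-n_a|$. The two sums differ by at most $2n\Delta+\Delta^2$. Using \eqref{groth} on $V$ and on $\sV$, we get
\[
\val_\cR(\sM)-\val_\cR(M)\le Z:=8\|R^\natural\|_\square+8\|R\|_\square+2n\Delta+\Delta^2+2n .
\]
By Cauchy--Schwarz, $\E\Delta^2\le K\sum_an_a/\gamma=Kn^2/s$. Since $n^2\le D\|M\|_1$ and $s\le n$,
\[
\E Z\le C\bigl(\eps+D\sqrt{K/s}\bigr)\|M\|_1\le C\eps\|M\|_1 .
\]
The difference of the two values has nonnegative mean by \eqref{easy}, so its expected absolute value is at most $2\E Z$. It remains to rescale $\eps$.
\end{proof}

\section{A Majority Vote for Sum-of-Squares Solutions}\label{sec3}

A general relaxation only allows nodes to be copied. A sum-of-squares solution also allows them to vote, at a cost in degree. This improves the exponent.

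\begin{proposition}\label{vote}
For every $0<\eps<1$ there is an integer $K=K(\eps)$ with the following property. Let $D\ge2$, let $M$ be an instance of density at least $1/D$, and let $k\ge2$ be even. If $s\ge D^{C/\eps}$, then
\begin{equation}\label{transfer}
\E\val_{\cS_{Kk}}(\sM)\le\val_{\cS_k}(M)+\eps\|M\|_1 .
\end{equation}
\end{proposition}

An \emph{$\ell$-mixture} is a convex combination of $\pm1$-valued functions on the cube, each depending on at most $\ell$ variables. The zero function is a mixture, and so are negatives, convex combinations and products of mixtures. For odd $\nu$, let $\varphi_\nu(h)$ be the expected majority of $\nu$ independent signs with mean $h$. This is a polynomial in $h$. Part (d) below is the usual way to pass a sum-of-squares solution through a local reduction \cite{Tul}.

\begin{lemma}\label{mixtures}
Let $h$ be an $\ell$-mixture and $\pE$ a pseudo-expectation.
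\begin{itemize}
\item[(a)] If $\pE$ has degree at least $2\ell$, then $|\pE h|\le1$.
\item[(b)] If a polynomial $q$ is nonnegative on $[-1,1]$, then $q(h)$ is a sum of squares whose degrees are bounded in terms of $\ell$ and $\deg q$.
\item[(c)] The function $\varphi_\nu(h)$ is a $\nu\ell$-mixture.
\item[(d)] If $y_v$, $v\in V$, are $\ell$-mixtures and $\pE$ has degree at least $k\ell$, then the matrix with unit diagonal and off-diagonal entries $\pE y_uy_v$ lies in $\cS_k(V)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $h=\sum_a\lambda_af_a$. Part (a) follows from $1\pm f_a=(1\pm f_a)^2/2$. For (b), the Markov--Luk\'acs theorem gives $q(h)=\sigma_0(h)+(1-h^2)\sigma_1(h)$, where $\sigma_0,\sigma_1$ are sums of squares, and
\[
1-h^2=\tfrac12\sum_{a,b}\lambda_a\lambda_b(f_a-f_b)^2 .
\]
For (c), $\varphi_\nu(h)$ is the expected majority of $f_{a_1},\dots,f_{a_\nu}$, with the indices drawn independently from $\lambda$. For (d), draw a function $f_v$ from each mixture $y_v$, independently. The map $q\mapsto\pE\,q((f_v)_{v\in V})$ is a pseudo-expectation of degree $k$. Average it over the draws.
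\end{proof}

We next isolate what is needed from the sample. Let $\xi_v=1/\gamma$ for $v\in\sV$ and $\xi_v=0$ otherwise, and put
\[
b_v=1+\xi_v,\qquad
\rho_v=4\Bigl(\frac nD+\sum_u|M_{vu}|\Bigr),\qquad
\theta_v=\frac1{\rho_v}\sum_u|M_{vu}|\,b_u .
\]
Then $\sum_v\rho_v\le8\|M\|_1$, and $\theta_v$ is independent of $\xi_v$. For $j\ge1$ let
\[
E_j=\sum_{u_1,\dots,u_j\in V}b_{u_1}\cdots b_{u_j}\,
\Bigl|\sum_v(\xi_v-1)\rho_v^{1-j}M_{vu_1}\cdots M_{vu_j}\Bigr| .
\]

\begin{lemma}\label{moments}
If $1\le j\le t$ and $s\ge Dt$, then
\[
\E E_j\le\frac{3D^j}{\sqrt s}\|M\|_1,
\qquad
\E\bigl[\theta_v^t\,\mathbf 1_{\{\theta_v>1\}}\bigr]\le e^{-s/D}.
\]
\end{lemma}

\begin{proof}
The diagonal of $M$ vanishes, so the inner sum in $E_j$ involves only nodes $v\notin\{u_1,\dots,u_j\}$. It is therefore independent of $b_{u_1}\cdots b_{u_j}$. It has mean zero and standard deviation at most $(n/\sqrt s)(D/4n)^{j-1}$. Moreover $\sum_ub_u=n(1+|\sV|/s)$ and $\E|\sV|^j\le(s+j)^j$, so Minkowski's inequality gives $\E(\sum_ub_u)^j\le(3n)^j$. Hence $\E E_j\le3n^2D^{j-1}/\sqrt s$, which implies the first claim.

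For the second, write $\theta_v\le\frac14+\sum_u|M_{vu}|\xi_u/\rho_v$. The summands are independent, their total mean is at most $\frac14$, and they lie in $[0,1/\lambda]$ with $\lambda=4s/D\ge t$. Thus
\[
\E\bigl[\theta_v^t\,\mathbf 1_{\{\theta_v>1\}}\bigr]\le\E e^{\lambda(\theta_v-1)}
\le e^{\lambda(\frac14+\frac{e-1}4-1)}\le e^{-\lambda/4}.\qedhere
\]
\end{proof}

The vote below is a Frank--Wolfe iteration \cite{FW}. In each round, a node moves its label toward the majority in a poll of its neighbours. The labels found in Step 2 take part in every poll, with weight $1/\gamma$.

\begin{proof}[Proof of Proposition \ref{vote}]
By Jackson's theorem there is a polynomial $p(h)=\sum_{j=1}^tp_jh^j$ of degree $t\le C/\eps$ that is within $\eps$ of $|h|$ on $[-1,1]$. It is bounded by $2$ there, so its Chebyshev expansion gives $\|p\|:=\sum_j|p_j|\le C^t$. Fix an odd $\nu\ge4/\eps^2$. By Hoeffding's inequality, on $[-1,1]$ we have
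\begin{equation}\label{poll}
h\varphi_\nu(h)\ge|h|-2|h|e^{-\nu h^2/2}\ge p(h)-2\eps .
\end{equation}

Fix the sample and an optimal pseudo-expectation $\pE$ of degree $Kk$ in the variables $x_v$, $v\in\sV$. Put $\tilde x_v=x_v/\gamma$ on $\sV$ and $\tilde x_v=0$ elsewhere, so that $\pE\,\tilde x^TM\tilde x=\val_{\cS_{Kk}}(\sM)$. Call $v$ \emph{good} if $\theta_v\le1$. Starting from $y=0$, repeat the following round $T=\lceil\eps^{-2}\rceil$ times:
\[
w=\tilde x+y,\qquad h_v=\frac{(Mw)_v}{\rho_v},\qquad
\hat y_v=\mathbf 1_{\{v\text{ good}\}}\,\varphi_\nu(h_v),\qquad
y\leftarrow(1-\eps)y+\eps\hat y .
\]
All of these are functions of $x$. By induction and Lemma \ref{mixtures}(c), the functions $y_v$, $\hat y_v$ and $w_v/b_v$ are $\nu^T$-mixtures. Also, $h_v$ is $\theta_v$ times such a mixture, and so is itself a mixture when $v$ is good. All degrees that occur below are therefore bounded in terms of $\eps$, and we choose $K\ge\nu^T$ larger than this bound.

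Let $Q=\sum_{u,v}|M_{uv}|b_ub_v$, so that $\E Q=4\|M\|_1$. The quantity $\pE\,w^TMw$ stays in $[-Q,Q]$. In one round it increases by at least
\[
2\eps\,\pE\,w^TM(\hat y-y)-4\eps^2\|M\|_1 .
\]
Summing over the rounds, we find one in which, before the update,
\begin{equation}\label{stationary}
\pE\,w^TM(\hat y-y)\le\eps Q+2\eps\|M\|_1 .
\end{equation}
Fix this round. By Lemma \ref{mixtures}(d) and the symmetry of $M$,
\begin{equation}\label{split}
\begin{aligned}
\val_{\cS_{Kk}}(\sM)-\val_{\cS_k}(M)
&\le\pE\,[\tilde x^TM\tilde x-y^TMy]=\pE\,w^TM(\tilde x-y)\\
&=\pE\,w^TM(\hat y-y)+\sum_v\rho_v\,\pE\,h_v(\tilde x_v-\hat y_v).
\end{aligned}
\end{equation}

Suppose that $v$ is good. Then \eqref{poll} and Lemma \ref{mixtures}(b) give $\pE h_v\hat y_v\ge\pE p(h_v)-2\eps$. If $v$ is also sampled, then $\pE h_vx_v\le\pE p(h_v)+\eps$, because
\[
p(h_v)+\eps-h_vx_v=\sum_{\sigma=\pm1}\Bigl(\frac{1+\sigma x_v}2\Bigr)^2\bigl(p(h_v)+\eps-\sigma h_v\bigr)
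\]
is a sum of squares. If $v$ is not good, Lemma \ref{mixtures}(a) gives $|\pE h_v\tilde x_v|\le\xi_v\theta_v$ and $|\pE p(h_v)|\le\|p\|\theta_v^t$. In both cases,
\begin{equation}\label{onenode}
\pE\,h_v(\tilde x_v-\hat y_v)\le(\xi_v-1)\pE p(h_v)+2\eps b_v+(1+\|p\|)\,b_v\theta_v^t\,\mathbf 1_{\{\theta_v>1\}} .
\end{equation}
Finally, expand $h_v^j$ into products of the mixtures $w_u/b_u$. Each product has pseudo-expectation in $[-1,1]$, so
\begin{equation}\label{expand}
\sum_v\rho_v(\xi_v-1)\pE p(h_v)\le\sum_{j=1}^t|p_j|E_j .
\end{equation}

Substitute \eqref{stationary}, \eqref{onenode} and \eqref{expand} into \eqref{split}. The resulting bound depends only on the sample. By Lemma \ref{moments}, its expectation is at most
\[
C\eps\|M\|_1+C^t\bigl(D^t/\sqrt s+e^{-s/D}\bigr)\|M\|_1 .
\]
Since $t=O(1/\eps)$, the second term is at most $\eps\|M\|_1$ when $s\ge D^{C/\eps}$ with a large enough constant. Rescaling $\eps$ completes the proof.
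\end{proof}

\section{Spurious Solutions in the Subsampled Nodes}\label{sec4}

We now construct graphs whose samples carry solutions that are too good. Each comparison is between a relaxation $\cR$ on the whole graph and a relaxation $\cR'$, at least as strong, on the sample.

\begin{proposition}\label{lower}
Let $D\ge2$ be even. In each case below there is a sequence of graphs with $n\to\infty$ and all degrees $(1+o(1))n/D$ such that, for $M=-A$ and all $\gamma\le s_0/n$,
\[
\E\val_{\cR'}(\sM)\ge\val_\cR(M)+\eps\|M\|_1 .
\]
\begin{itemize}
\item (I) $\cR=\cL_3$, $\cR'=\cL_k$ with $k\ge3$, $0<\eps<c_k$ and $s_0=D^{c_k/\eps^2}$. Here $c_k>0$ depends only on $k$.
\item (II) $\cR=\cL_3$, $\cR'=\cS_{k'}$ with $k'\le D^{\delta/2}$, $\eps=10^{-3}$ and $s_0=D^{2-\delta}$. Here $0<\delta<1$, and $D$ is large in terms of $\delta$.
\item (III) $\cR=\cL_k$, $\cR'=\cS_{k'}$ with $k'\le D^{1/3}$, $0<\eps<c$ and $s_0=D^{c\eps^{-2/3}}$. Here $k$ is a suitable function of $\eps$, and $D$ is large in terms of $\eps$.
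\end{itemize}
\end{proposition}

One construction serves all three cases. Fix an integer $g$ and sets $I_1,\dots,I_L\subset[g]$, and let $\Lambda=\{\pm1,\dots,\pm D/2\}$. The set $\Omega$ of \emph{types} consists of the \emph{literals} $(i,a)\in[g]\times\Lambda$ and the \emph{clauses} $(\mathbf c,\tau)\in\Lambda^g\times[L]$. Define a symmetric function $\Gamma$ on $\Omega\times\Omega$ by
\[
\Gamma\bigl((\mathbf c,\tau),(i,a)\bigr)=\mathbf 1_{\{i\in I_\tau\}}\Bigl(\mathbf 1_{\{c_i=a\}}-\frac1D\Bigr),
\]
and $\Gamma=0$ on pairs of literals and on pairs of clauses. Each node $v$ independently receives a type $\omega_v$, which is a uniform literal or a uniform clause with probability $1/2$ each. Given the types, nodes $u\ne v$ are joined independently with probability $1/D+\Gamma(\omega_u,\omega_v)$. The rows of $\Gamma$ have mean zero, so with high probability all degrees are $(1+o(1))n/D$.

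We represent a matrix $X\in\cR(\Omega)$ as the Gram matrix of unit vectors, written $x_{i,a}$ for literals and $-x_{\mathbf c,\tau}$ for clauses. The relaxations $\cL_k$ and $\cS_k$ are invariant under such sign changes. Let $\bar x_i$ be the average of $x_{i,a}$ over $a$. For two independent types $\omega,\omega'$,
\begin{equation}\label{defF}
\E\bigl[-\Gamma(\omega,\omega')X_{\omega\omega'}\bigr]=\frac{F(X)}{2gD},
\qquad
F(X):=\E_{\mathbf c,\tau}\Bigl\langle x_{\mathbf c,\tau},\sum_{i\in I_\tau}(x_{i,c_i}-\bar x_i)\Bigr\rangle .
\end{equation}
The next lemma reduces the proposition to two estimates on this quantity.

\begin{lemma}\label{reduction}
Suppose that $F\le F_0$ on $\cR(\Omega)$. Let $\gamma=s_0/n$. Suppose that a rule, which may be randomized but does not see the edges, maps the types of the sampled nodes to a matrix $X\in\cR'(\sV)$. Assume that for all large $n$, conditionally on nodes $1$ and $2$ being sampled,
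\begin{equation}\label{rule}
\E X_{12}=0,\qquad \E\bigl[-\Gamma(\omega_1,\omega_2)X_{12}\bigr]\ge\frac{F_1}{2gD}.
\end{equation}
Then the conclusion of Proposition \ref{lower} holds for every $\eps<(F_1-F_0)/(2g)$.
\end{lemma}

\begin{proof}
Let $n\to\infty$ with all other parameters fixed. With probability $1-o(1)$ the degrees are as required, the frequency of each type is within $o(1)$ of its probability, and $A$ is within $o(n^2)$ in cut norm of the matrix $(1/D+\Gamma(\omega_u,\omega_v))$. The last fact follows from Hoeffding's inequality and a union bound over $4^n$ pairs of sets. Call such a graph typical.

Take a typical graph and $Y\in\cR(V)$. Choosing a random representative of each type and averaging gives $\bar Y\in\cR(\Omega)$, whose off-diagonal entries are the block averages of $Y$. By \eqref{groth}, \eqref{defF} and $\Tr(\mathbf JY)\ge0$,
\[
\Tr(-AY)\le n^2\Bigl(\frac{F(\bar Y)}{2gD}+o(1)\Bigr)\le n^2\Bigl(\frac{F_0}{2gD}+o(1)\Bigr).
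\]

For a fixed graph, let $\Psi=n^{-2}\,\E\val_{\cR'}(\sM)$, with the expectation taken over the sample. It lies in $[0,1]$. By \eqref{rule}, its average over the random graph is at least $F_1/(2gD)-o(1)$. Hence some typical graph has $\Psi\ge F_1/(2gD)-o(1)$. As $\|M\|_1=(1+o(1))n^2/D$, this proves the claim for $\gamma=s_0/n$. The monotonicity noted after \eqref{easy} extends it to smaller $\gamma$.
\end{proof}

We use two choices of the sets $I_\tau$. In the \emph{three-set design}, $g=25m$ and $L=3$. The sets $I_1,I_2$ partition $[g]$ and have sizes $9m,16m$, and $I_3=[g]$. In the \emph{one-set design}, $g$ is a multiple of four, $L=1$ and $I_1=[g]$.

\begin{lemma}\label{population}
In the three-set design, $F\le(4-\frac1{18})\sqrt m$ on $\cL_3(\Omega)$. In the one-set design, with $k=g^3+g^{2g}$,
\[
F\le\frac{1}{1-g^{-2}}\sqrt{\frac{2(g+1)}\pi}\qquad\text{on }\cL_k(\Omega).
\]
\end{lemma}

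\begin{proof}
For the three-set design, we work in the Hilbert space of vector-valued functions of a uniform $\mathbf c\in\Lambda^g$. It contains the unit vectors $x_\tau(\mathbf c)=x_{\mathbf c,\tau}$ and the vectors
\[
H_\tau(\mathbf c)=|I_\tau|^{-1/2}\sum_{i\in I_\tau}(x_{i,c_i}-\bar x_i).
\]
The summands are independent and centred. So $H_1$ and $H_2$ are orthogonal and have norm at most one, and $H_3=(3H_1+4H_2)/5$. Add to $H_1$ and $H_2$ components in two new orthogonal directions so that they become orthonormal, and redefine $H_3$ by the same formula. This leaves each $\langle x_\tau,H_\tau\rangle$ unchanged. With $e_\tau=\|x_\tau-H_\tau\|$,
\[
\frac{3F}{\sqrt m}=3\langle x_1,H_1\rangle+4\langle x_2,H_2\rangle+5\langle x_3,H_3\rangle
=12-\frac{3e_1^2+4e_2^2+5e_3^2}2 .
\]
A sum of three signs is odd, so the constraints of $\cL_3$ give $\|x_1+x_2-x_3\|\ge1$. On the other hand, $\|H_1+H_2-H_3\|=1/\sqrt5$. Hence $e_1+e_2+e_3>0.55$, and by Cauchy--Schwarz
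\[
3e_1^2+4e_2^2+5e_3^2\ge\frac{0.55^2}{\frac13+\frac14+\frac15}>\frac13 .
\]
This proves the first claim.

For the one-set design, we drop $\tau$ and put $r=g^2$. Draw independent uniform $a(i,l)\in\Lambda$ for $i\in[g]$ and $l\in[r]$. For $j\in[r]^g$ let $\mathbf c(j)=(a(i,j_i))_{i\in[g]}$, and consider
\[
\hat F=\frac1{r^g}\sum_{j}\Bigl\langle x_{\mathbf c(j)},\sum_{i=1}^g\Bigl(x_{i,a(i,j_i)}-\frac1r\sum_{l=1}^rx_{i,a(i,l)}\Bigr)\Bigr\rangle .
\]
Since $a(i,l)$ is independent of $\mathbf c(j)$ for $l\ne j_i$, we have $\E\hat F=(1-1/r)F$. At most $k$ types occur in $\hat F$, so it suffices to bound $\hat F$ when the vectors are signs. In that case $\hat F\le\E|\sum_i(Z_i-\E Z_i)|$, where $Z_i=x_{i,a(i,j_i)}$ are independent signs under a uniform $j$.

Among sums of $g$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function \cite{Hoe}. Hence $\hat F\le2\,\E|B-gp|$ for some $B\sim\mathrm{Binom}(g,p)$, and we may assume $0<p<1$. Put $G=g+1$ and $l=\lfloor gp\rfloor+1$. De Moivre's formula \cite{DZ} states that
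\[
\E|B-gp|=\frac{2l(G-l)}{G}\binom Gl p^l(1-p)^{G-l}.
\]
By Stirling's bounds, $\binom Glp^l(1-p)^{G-l}\le\sqrt{G/(2\pi l(G-l))}$. Therefore $2\,\E|B-gp|\le\sqrt{2G/\pi}$, which proves the second claim.
\end{proof}

Cases (II) and (III) use an idea from the counterexamples in \cite{BHHS}: a sample from the set of all clauses is a random constraint satisfaction problem. Testing a constraint by an auxiliary node joined to its variables is familiar from gadget reductions such as those in \cite{Has}. We need the following consequence of the main theorem of Kothari, Mori, O'Donnell and Witmer.

\begin{theorem}[\cite{KMOW}]\label{kmow}
Let $P\subset\{\pm1\}^r$ support a $t$-wise uniform distribution, where $t\ge2$. Fix $a,b>0$ with $b<1-2a/(t-1)$. Draw at most $N^{1+a}$ independent constraints on $N$ variables, each requiring that a uniformly random tuple of $r$ distinct variables, with uniformly random signs, lies in $P$. With probability $1-o(1)$ as $N\to\infty$, there is a pseudo-expectation of degree at least $N^b$ under which the indicator of every constraint has value one.
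\end{theorem}

\begin{proof}[Proof of Proposition \ref{lower}]
In each case we give a rule satisfying \eqref{rule}. All probabilities are conditional on nodes $1$ and $2$ being sampled. To \emph{negate} a type is to replace $a$ by $-a$ in a literal, or $\mathbf c$ by $-\mathbf c$ in a clause. This preserves the law of the type.

\smallskip
\emph{Case (I).} Use the three-set design. With orthonormal vectors $u_{i,j}$, put
\[
x_{i,a}=\mathrm{sign}(a)\,u_{i,|a|},\qquad
x_{\mathbf c,\tau}=|I_\tau|^{-1/2}\sum_{i\in I_\tau}x_{i,c_i}.
\]
These unit vectors have $F=4\sqrt m$. Let $\theta=1/k^2$ and assume $m\ge\theta^{-2}$. Call the sample \emph{separated} if any two sampled clause nodes have vectors with inner product at most $\theta$ in absolute value. The rule outputs the Gram matrix of the sampled nodes if the sample is separated, and the identity otherwise.

The output lies in $\cL_k(\sV)$. Indeed, take at most $k$ nodes of a separated sample and merge those whose vectors are equal or opposite. All remaining off-diagonal entries are at most $\theta$ in absolute value. Thus $1+\sum_{u<v}X_{uv}z_uz_v$ is a probability density with respect to the uniform measure on the cube, and its second moments are $X_{uv}$.

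Negating $\omega_1$ preserves separation and negates $X_{12}$, so $\E X_{12}=0$. It remains to bound the probability that the sample is not separated. For two independent clauses, an inner product above $\theta$ in absolute value requires $|\sum_i\zeta_i|>9\theta m$. This sum has at most $25m$ independent terms, each equal to $1$ or $-1$ with probability $1/D$ apiece and to $0$ otherwise. By Hoeffding's inequality, and by counting the nonzero terms, its probability is at most
\[
\min\bigl\{2e^{-\theta^2m},\ 2^{25m}(2/D)^{9\theta m}\bigr\}\le2D^{-\kappa m},
\]
where $\kappa>0$ depends only on $k$. Here the first bound handles bounded $D$ and the second handles large $D$.

Take $s_0=D^{\kappa m/4}$. By a union bound, separation fails with probability at most $(s_0+2)^2D^{-\kappa m}\le9D^{-\kappa m/2}$. Hence \eqref{rule} holds with
\[
F_1=4\sqrt m-450\,m\,D^{1-\kappa m/2}.
\]
The last term tends to zero as $m\to\infty$, uniformly in $D\ge2$. For $m$ large in terms of $k$, Lemma \ref{population} now gives $(F_1-F_0)/(2g)>1/(1000\sqrt m)$. We choose $m=\lfloor(1000\eps)^{-2}\rfloor$ and apply Lemma \ref{reduction}.

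\smallskip
\emph{The rule for cases (II) and (III).} Introduce $N=D/2$ Boolean variables $z_1,\dots,z_N$, and write $z_{-a}=-z_a$. Each sampled clause node $(\mathbf c,\tau)$ produces one constraint, as follows.

In case (II), use the three-set design with $m=1$. Let $P\subset\{\pm1\}^{9}\times\{\pm1\}^{16}\times\{\pm1\}^{25}$ require the sums of the three blocks to have absolute values $3$, $4$ and $5$. Under the uniform law on $P$ the blocks are independent. Each block is exchangeable and symmetric, and the square of its sum equals its length. So this law is $3$-wise uniform. The constraint applies $P$ with $(z_{c_i})_{i\in I_\tau}$ in block $\tau$, and with variables $z_a$ for fresh uniform $a\in\Lambda$ in the other two blocks.

In case (III), use the one-set design with $g\ge8$, and take $s_0=D^{g/4}$. Let $P$ be the set of vectors in $\{\pm1\}^g$ with product $-1$. The uniform law on $P$ is $(g-1)$-wise uniform. The constraint applies $P$ to $(z_{c_i})_{i\in[g]}$.

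Discard any constraint in which a variable is repeated. This happens to a given constraint with probability $o(1)$. Here and below, $o(1)$ refers to $D\to\infty$ and is uniform in $n$. Given their number, the remaining constraints are distributed as in Theorem \ref{kmow}, and with probability $1-o(1)$ there are at most $2s_0+2$ of them. We apply that theorem with $(a,b)=(1-0.9\delta,\,0.8\delta)$ in case (II), and with $(a,b)=(g/4-1/2,\,0.4)$ in case (III).

If the pseudo-expectation in the theorem exists, choose one, $\pE$, that depends only on the remaining constraints viewed as subsets of $\{\pm1\}^N$. Give a literal node $(i,a)$ the function $z_a$. Give a clause node minus the majority of $(z_{c_i})_{i\in I_\tau}$, with ties broken by the first entry. Let $X$ be the matrix of second moments of these functions under $\pE$. For large $D$ we have $N^b\ge gk'$, so $X\in\cS_{k'}(\sV)$ by Lemma \ref{mixtures}(d). If no such $\pE$ exists, which has probability $o(1)$, let $X$ be the identity.

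We have $P=-P$. Hence negating $\omega_1$, together with its fresh indices, leaves all constraints unchanged and negates $X_{12}$. So $\E X_{12}=0$. Next, condition on node $1$ being a clause node and node $2$ a literal node. Then $\pE$ does not depend on which literal node $2$ receives. Averaging over that literal as in \eqref{defF}, we find that \eqref{rule} holds whenever
\begin{equation}\label{Fone}
F_1\le\E\Bigl[\mathbf 1_{\{\pE\text{ exists}\}}\ \pE\Bigl|\sum_{i\in I_\tau}z_{c_i}\Bigr|\Bigr],
\end{equation}
where $(\mathbf c,\tau)$ is the type of node $1$. On the variables of one constraint, $\pE$ is a true probability distribution. So the integrand in \eqref{Fone} is nonnegative. If the constraint was not discarded, this distribution is supported on its satisfying assignments.

\smallskip
\emph{Case (II).} With probability $1-o(1)$ the integrand equals $\sqrt{|I_\tau|}$, so we may take $F_1=4-o(1)$. By Lemma \ref{population}, $(F_1-F_0)/(2g)=1/900-o(1)>10^{-3}$, and Lemma \ref{reduction} applies.

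\smallskip
\emph{Case (III).} As a subset of the cube, a constraint records the signs of $c_1,\dots,c_g$ only through their product. Averaging over the sign patterns with that product leaves $\pE$ unchanged and makes $(z_{c_i})_{i\in[g]}$ uniform on $P$.

Let $\sigma_1,\dots,\sigma_g$ be independent uniform signs, and put $\beta_j=2^{-j}\binom j{j/2}$. Then $\E|\sum_i\sigma_i|=g\beta_g$. For even $l$ we have $\E[\sigma_1\sigma_2|l+\sigma_1+\sigma_2|]=\mathbf 1_{\{l=0\}}$. As $4$ divides $g$, it follows that $\E[\sigma_1\cdots\sigma_g|\sum_i\sigma_i|]=-\beta_{g-2}$. The uniform law on $P$ has density $1-\sigma_1\cdots\sigma_g$, so we may take $F_1=g\beta_g+\beta_{g-2}-o(1)$. Stirling's formula and Lemma \ref{population} give
\[
F_1=\sqrt{\frac{2g}\pi}\Bigl(1+\frac3{4g}+O(g^{-2})\Bigr)-o(1),\qquad
F_0=\sqrt{\frac{2g}\pi}\Bigl(1+\frac1{2g}+O(g^{-2})\Bigr).
\]
Thus $(F_1-F_0)/(2g)>c'g^{-3/2}$, with an absolute constant $c'>0$, when $g$ is large and $D$ is large in terms of $g$. Let $g$ be the largest multiple of four with $c'g^{-3/2}\ge\eps$, and apply Lemma \ref{reduction}.
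\end{proof}

The same construction applies to the community detection objective $M=A-(\mathbf J-I)/D$. Given the types, its off-diagonal entries have mean $\Gamma(\omega_u,\omega_v)$, so one only has to reverse the signs of the clause vectors. Since $\|M\|_1\le(2+o(1))n^2/D$, Proposition \ref{lower} holds for this objective with the gap $\eps\|M\|_1/2$.

\section{Main theorem}\label{sec5}

We now collect the results of Sections \ref{sec2}, \ref{sec3} and \ref{sec4}. Let $s_\cR(D,\eps)$ be the infimum of the numbers $s_0$ such that
\[
\E\,\bigl|\val_\cR(\sM)-\val_\cR(M)\bigr|\le\eps\|M\|_1
\]
holds for every instance of density at least $1/D$, of any size $n$, whenever $\gamma n\ge s_0$. To describe sketches solved at a higher degree, call $a$ \emph{admissible for $\eps$} if there is an integer $K$ with the following property: \eqref{transfer} holds for all even $k\ge2$, all $D\ge2$ and all instances of density at least $1/D$, whenever $\gamma n\ge KD^a$. Let $a(\eps)$ be the infimum of the admissible exponents.

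\begin{theorem}[Main result]\label{main}
There are absolute constants $C,c>0$, and constants $c_k>0$ depending only on $k$, such that the following hold.
\begin{itemize}
\item (I) For every relaxation $\cR$, every $D\ge2$ and every $0<\eps<1$,
\[
s_\cR(D,\eps)\le D^{C/\eps^2}.
\]
\item (II) For every $k\ge3$, every $D>2$ and every $0<\eps<c_k$,
\[
s_{\cL_k}(D,\eps)\ge D^{c_k/\eps^2}.
\]
\item (III) For every even $k\ge4$ and every $0<\eps<10^{-3}$, as $D\to\infty$,
\[
s_{\cS_k}(D,\eps)\ge D^{2-o(1)}.
\]
\item (IV) For every $0<\eps<c$,
\[
c\,\eps^{-2/3}\le a(\eps)\le C/\eps .
\]
\end{itemize}
All the lower bounds hold already for Max-Cut on unweighted graphs whose degrees agree up to a factor $1+o(1)$. In particular, no sample size of the form $f(\eps)D$ preserves the Max-Cut value of $\cL_3$, or of any $\cS_k$ with $k\ge4$.
\end{theorem}

\begin{proof}
Part (I) is Proposition \ref{upper}, and the upper bound in (IV) is Proposition \ref{vote}.

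For the lower bounds, let $D'$ be the largest even integer strictly below $D$. Then $D'\ge\max(D-2,\sqrt D)$. For large $n$, the graphs of Proposition \ref{lower} with parameter $D'$ have density at least $1/D$. Since $\val_{\cL_k}\le\val_{\cL_3}$, case (I) of that proposition, applied with $2\eps$, gives part (II). Since $\val_{\cS_k}\le\val_{\cL_3}$ for $k\ge4$, case (II), applied with arbitrarily small $\delta$, gives part (III).

Finally, apply case (III) with $2\eps$, and let $k$ be the integer it provides. Then $\val_{\cS_{2k}}\le\val_{\cL_k}$. Fix any $K$ and any $a<c(2\eps)^{-2/3}$. For large $D$ we have $2Kk\le(D')^{1/3}$ and $KD^a\le s_0$, so \eqref{transfer} fails at degree $2k$. Hence $a$ is not admissible, which proves the lower bound in (IV).
\end{proof}

Parts (I) and (II) determine the order of the exponent for each $\cL_k$. For sum-of-squares we have not determined it. At a fixed degree it lies between $2$ and $C/\eps^2$ for small $\eps$, and the gap in part (IV) also remains open.

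\end{document}
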